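# Control Lyapunov Functions Exist for Most Large Single-Input Bilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global stabilization of $\dot x=Ax+(Nx+b)u$ with one unconstrained input and $n\ge5$ states, without any stability assumption on $A$. Suppose that $N$ has at least two eigenvalues on each side of the imaginary axis, that its rightmost or its leftmost eigenvalues are not real, and that it has a real eigenvalue which is neither rightmost nor leftmost. For almost every such system we prove that a smooth control Lyapunov function exists if and only if $\det(-A)>0$ or $\det(A+uN)$ has real roots of both signs. A smooth control law of Gutman's type then makes the origin globally asymptotically and locally exponentially stable. Consequently, a system with independent standard Gaussian coefficients is globally stabilizable by smooth static feedback with probability tending to one as $n\to\infty$, although the probability that it has a quadratic control Lyapunov function tends to zero. The test is summarized in a flow diagram and illustrated by an example.

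## 1 Introduction

We consider the bilinear system

$$\dot x=Ax+(Nx+b)u=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R, \tag{1}$$

where $A$ and $N$ are real $n\times n$ matrices and $b\in\mathbb R^n$. Smooth means $C^\infty$, and $L_f$, $L_g$ denote Lie derivatives. A smooth, positive definite and proper function $U$ is a *control Lyapunov function* (CLF) if

$$L_fU(x)<0\quad\text{for all } x\ne0 \text{ with } L_gU(x)=0. \tag{2}$$

Artstein [1] and Sontag [18] showed how a stabilizing control law is obtained from such a function.

Tibken, Lehn and Hofer [22] report that a numerical search for a quadratic CLF failed for every member of a large set of bilinear systems. They then determined the planar single-input systems with controllable linear part which have one. Their work leaves open whether the failure is due to the systems or to the restriction to quadratic functions. We show that for most systems of high dimension it is due to the restriction.

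Call an eigenvalue of $N$ *extreme* if its real part is the largest or the smallest one. Our assumptions concern $N$ only.

- **(S1)** $N$ has at least two eigenvalues with positive real part, at least two with negative real part, and a real eigenvalue which is not extreme.
- **(S2)** The rightmost or the leftmost eigenvalues of $N$ are not real.

The main result is Theorem 1. For $n\ge5$ and almost every system with (S1) and (S2), both the existence of a CLF and global stabilizability by smooth static feedback are equivalent to the following condition.

- **(D)** $\det(-A)>0$, or the polynomial $\det(A+uN)$ has a positive and a negative real root.

Theorem 2 shows that a Gaussian random system meets all three conditions with probability tending to one as $n\to\infty$.

The classical global design for (1) needs a function which does not increase along the uncontrolled motion [12]. Gutman's law [9] starts from a quadratic function with property (2), and recent designs for unstable $A$ certify an ellipsoid of initial states [21]. For $b=0$ the planar case is treated in [2], and a quadratic CLF exists only if a constant input stabilizes [10]; see also [7]. Nonreal extreme eigenvalues were used by Jurdjevic and Kupka [11] to prove controllability, and the passage to $b\ne0$ is studied in [13]. Controllability, however, yields in general only a discontinuous control law [5].

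Section 2 proves that (D) is necessary. Section 3 provides a tool for systems whose input enters nonlinearly, and Section 4 uses it to prove sufficiency. Random systems are treated in Section 5. A flow diagram, an example and the conclusions follow.

## 2 Necessary Condition

In this section we assume only that $A$ and $N$ are invertible and $b\neq0$. Suppose that (D) fails and that $U$ is a CLF. After replacing $(N,b,u)$ by $(-N,-b,-u)$ if necessary, we have $\det(-A)<0$ and $\det(A+uN)\ne0$ for all $u\ge0$.

Sontag's formula gives a control law $k$, smooth on $\mathbb R^n\setminus\{0\}$, such that $X=f+gk$ satisfies $L_XU<0$ there. On every sphere about the origin, $X$ is therefore homotopic to $-\nabla U$ through fields without zeros. A gradient has index one at a minimum which is an isolated critical point [15]. Hence $X$ has degree $(-1)^n$ on these spheres.

The equilibrium belonging to a constant input $u$ is $x(u)=-u(A+uN)^{-1}b$. For $u>0$ it is nonzero and continuous, and it tends to $-N^{-1}b\neq 0$ as $u\to\infty$. The difference $u-k(x(u))$ never vanishes for $u>0$, because $X$ has no zeros, and it is positive for large $u$. Thus

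$$k(x(u))<u\qquad\text{for all }u>0. \tag{3}$$

Near the origin the equation $f(x)+g(x)u=0$ forces $u=O(|x|)$, and hence $x=x(u)$. Since $x'(0)\ne0$, it has exactly two solutions with $x$ on a small sphere. They belong to inputs $u_-<0<u_+$.

If $k(x(u_-))>u_-$, put $k_0=0$. Otherwise let $k_0$ be a constant slightly smaller than $u_-$. By (3), linear interpolation between $k$ and $k_0$ creates no zero on the sphere. The degree of $f+gk_0$ is $\operatorname{sgn}\det A=-(-1)^n$ in the first case. In the second case it is $0$, because $x(k_0)$ lies outside the sphere. Both values differ from $(-1)^n$, which proves the following.

**Proposition 1.** *If $A$ and $N$ are invertible, $b\ne0$, and (1) has a CLF, then (D) holds.*

## 3 Selection of a Control Law

In Section 4, system (1) will be reduced to a system $\dot q=F(q,s)$ with a scalar input $s$ that enters nonlinearly. For such a system the inputs which decrease a given function need not form an interval, so they cannot be patched together by a partition of unity. We overcome this by a form of Gromov's convex integration. The repeated formation of convex combinations follows the idea of convex hull extensions [8, 19]. We give a complete proof of the version that we need.

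Let $\Omega$ be a Riemannian manifold of dimension at least three, and let $F(q,s)\in T_q\Omega$ be smooth on $\Omega\times\mathbb R$. Assume that

$$s\mapsto pF(q,s)\ \text{ has only isolated zeros, for every $q$ and every covector } p\ne0 \text{ at } q. \tag{4}$$

Let $\alpha_0$ be a smooth function such that $X_0(q)=F(q,\alpha_0(q))$ never vanishes. Denote by $I(q)$ the component of $\{s: F(q,s)\ne0\}$ which contains $\alpha_0(q)$. Denote by $C(q)$ the cone of finite positive combinations of the vectors $F(q,s)$, $s\in I(q)$.

Suppose that a smooth function $W$ and a continuous homotopy of vector fields $Y_t$, $0\le t\le1$, satisfy

$$Y_0=X_0,\qquad 0\ne Y_t(q)\in C(q),\qquad dW(Y_1)<0, \tag{5}$$

and that $Y_t=X_0$ outside a closed set $\Omega_1$. We shall find a control law which decreases a function close to $W$. We first add artificial inputs until $Y_1$ is nearly attained, and then remove them one at a time.

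**Chords.** A *control space* is a topological space $\mathcal E$ with a continuous map $G$ into the bundle of directions (open rays) of $T\Omega$. A *section* over $B\subset\Omega$ is a continuous map $\beta:B\to\mathcal E$ such that $G\beta(q)$ is a direction at $q$. We begin with $\mathcal E_0=\{(q,s):F(q,s)\ne0\}$, where $G$ is the direction of $F$. The graph of $\alpha_0$ is a section of $\mathcal E_0$.

Let $\beta_t$, $0\le t\le1$, be a homotopy of sections over a compact set $B$. Suppose that there is a smooth function $\tau$ with $d\tau>0$ on all directions $G\beta_t(q)$. Let $v(q,t)$ be the vector in $G\beta_t(q)$ with $d\tau(v)=1$. To *attach a chord* means to glue $B\times[0,1]$ to $\mathcal E$ by identifying $(q,0)$ with $\beta_0(q)$ and $(q,1)$ with $\beta_1(q)$. On the chord, $G(q,t)$ is the direction of $(1-t)v(q,0)+tv(q,1)$.

**Removing a chord.** Let $\beta'$ be a section over $\Omega$ of the enlarged space, and let $W$ be any smooth function with $dW<0$ on $G\beta'$. We construct a section $\beta$ of $\mathcal E$ and a smooth $\tilde W$ with $d\tilde W<0$ on $G\beta$. Nothing is changed outside $B$, and $\sup|\tilde W-W|$ is as small as we wish.

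Let $B'\subset B$ be the set on which $\beta'(q)=(q,t(q))$ with $0<t(q)<1$. It is open in $\Omega$. Put $w(q,t)=dW(v(q,t))$. By compactness of $B$ there is $\kappa>0$ with

$$(1-t(q))\,w(q,0)+t(q)\,w(q,1)\le-3\kappa\qquad\text{on }B'.$$

For small $\eta>0$ let $\psi(t,\theta)$ be the number $\big(t-\eta-2(1-3\eta)\operatorname{dist}(\theta,\mathbb Z)\big)/\eta$, clipped to $[0,1]$. Then $\psi=0$ for $t\le\eta$ and $\psi=1$ for $t\ge1-\eta$. In each period, $\psi(t,\cdot)$ equals $1$ on a set of measure at least $t-2\eta$, and equals $0$ on a set of measure at least $1-t-2\eta$. For $\eta$ small enough, therefore,

$$\bar w(q):=\int_0^1w\big(q,\psi(t(q),\theta)\big)\,d\theta\le-2\kappa\qquad\text{on }B'.$$

The continuous function $\bar w(q)-w(q,\psi(t(q),\theta))$ has mean zero in $\theta$. It vanishes unless $q$ lies in the compact set where $\eta\le t(q)\le1-\eta$. Hence it differs by less than $\kappa$ from $\partial_\theta R$ for some smooth $R$ with compact support in $B'\times\mathbb R/\mathbb Z$. On $B'$ put

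$$\beta(q)=\beta_{\psi(t(q),\,\omega\tau(q))}(q),\qquad \tilde W(q)=W(q)+\omega^{-1}R(q,\omega\tau(q)).$$

Elsewhere keep $\beta'$ and $W$. The section $\beta$ is continuous, since it is $\beta'$ followed by a continuous retraction onto $\mathcal E$. For $q\in B'$, the normalized vector $v$ in $G\beta(q)$ satisfies

$$d\tilde W(v)=w+\partial_\theta R+O(\omega^{-1})\le-\kappa+O(\omega^{-1})$$

uniformly in $q$. It remains to take $\omega$ large.

**Reaching a direction near one point.** Let $\beta$ be a section homotopic to the graph of $\alpha_0$. Fix $q_0$ and a nonzero vector $y\in C(q_0)$. We work with germs of sections at $q_0$ and their directions at $q_0$. Two germs are *adjacent* if, after finitely many chords have been attached over small neighborhoods of $q_0$, they are the ends of a chord. The ends of a homotopy whose directions lie in an open half space are adjacent. This gives the following rule.

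> Let $\beta_2$ be adjacent to $\beta_1$ and to $\beta_3$, and let the direction of $\beta_3$ lie outside the span of the other two. Then $\beta_1$ and $\beta_3$ are adjacent, and each germ $q\mapsto(q,t)$ on their chord is adjacent to $\beta_2$.

Indeed, the first two directions are not opposite. All three, and all their positive combinations, therefore lie in one open half space.

Write $\beta^s$ for the germ of the constant input $s$. For $s^*\in I(q_0)$, the germ $\beta^{s^*}$ is homotopic to $\beta$. Subdividing the homotopy gives a chain of adjacent germs from $\beta^{s^*}$ to $\beta$. If $s\ne s^*$ is close enough to $s^*$, then $\beta^s$ is adjacent to $\beta^{s^*}$. By (4) and $\dim\Omega\ge3$, its direction also lies outside the span of any two consecutive directions of the chain. Applying the rule along the chain shows that $\beta^s$ is adjacent to $\beta$.

Now write $y=\sum_{i=1}^l c_iF(q_0,s_i^*)$ with $c_i>0$ and $s_i^*\in I(q_0)$. We choose $s_i$ near $s_i^*$ one after another and construct germs $\beta_j'$, adjacent to $\beta$, with the direction of $\sum_{i\le j}c_iF(q_0,s_i)$. Start with $\beta_1'=\beta^{s_1}$. Given $\beta_j'$, choose $s_{j+1}$ so that $\beta^{s_{j+1}}$ is adjacent to $\beta$ and its direction is outside the span of those of $\beta_j'$ and $\beta$. The rule provides a chord from $\beta_j'$ to $\beta^{s_{j+1}}$, and $\beta_{j+1}'$ is found on it. Thus *$\beta$ is adjacent to a germ whose direction is arbitrarily close to that of $y$.*

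**Following the homotopy.** Choose a continuous function $\vartheta:\Omega\to(0,\pi/8)$ such that $dW<0$ on all directions within the angle $\vartheta(q)$ of $Y_1(q)$. A section *follows* a vector field $Y$ if it is homotopic to the graph of $\alpha_0$ and its direction makes an angle less than $\vartheta$ with $Y$ everywhere.

Let $\beta$ follow $Y$. Let $Y'$ be a continuous nowhere vanishing field with values in $C$ which makes an angle less than $\pi/8$ with $Y$ and equals $Y$ outside a compact set $K$. We construct a section which follows $Y'$.

Let $\mathcal K(q)$ be the convex cone of directions at an angle less than $\pi/4$ from $Y'(q)$. By the preceding step, $K$ is covered by the interiors of finitely many small closed balls $B_\nu$ with the following properties. Over $B_\nu$ there is a section $\beta_\nu$, joined to $\beta$ by a chord, whose angle with $Y'$ is less than $\vartheta$. There is also a smooth function whose differential is positive on $\mathcal K$ over $B_\nu$. Choose continuous functions $\chi_\nu$ with values in $[0,1]$ and supports in the interiors of the $B_\nu$, such that the sets $\{\chi_\nu=1\}$ cover $K$.

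Put $\beta^{(0)}=\beta$. Suppose that $\beta^{(\nu-1)}$ is joined to $\beta$ by a homotopy with directions in $\mathcal K$. Over $B_\nu$ it is then joined to $\beta_\nu$ in the same way, so we may attach a chord from $\beta^{(\nu-1)}$ to $\beta_\nu$. Let $\beta^{(\nu)}(q)$ be the point $(q,\chi_\nu(q))$ of this chord for $q\in B_\nu$, and keep $\beta^{(\nu-1)}$ elsewhere. This section is again joined to $\beta$ within $\mathcal K$.

On $K$, the direction of the last section is a positive combination of the directions $G\beta_\nu$. Outside $K$ the direction $G\beta$ may also occur in the combination, but there $Y=Y'$. Hence the last section follows $Y'$. By subdivision, any compactly supported homotopy of nonzero fields with values in $C$ can be followed. This uses finitely many chords over an arbitrarily small neighborhood of the support.

For the homotopy (5), choose a continuous $\chi:\Omega\to[0,1]$ such that the supports of $\chi$ and $1-\chi$ are each a locally finite union of disjoint compact sets. A suitable periodic function of a proper function will do. Follow first $Y_{t\chi}$ and then $Y_{\chi+t(1-\chi)}$. In each of the two rounds, work separately over disjoint, locally finite neighborhoods of the compact pieces of the support, which lie in $\Omega_1$. We obtain a section which follows $Y_1$, so $dW$ is negative on its directions.

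Now remove the chords in reverse order over each neighborhood, beginning with the second round. The result is a continuous section of $\mathcal E_0$. Since the inequality is strict, this section can be smoothed. We have proved the following.

**Proposition 2.** *Under the assumptions of this section, let $\varepsilon>0$ and let $\Omega_2\supset\Omega_1$ be open. There are smooth functions $\alpha$ and $\tilde W$, equal to $\alpha_0$ and $W$ outside $\Omega_2$, such that $|\tilde W-W|<\varepsilon$ and $d\tilde W(F(q,\alpha(q)))<0$ on $\Omega$.*

## 4 Sufficient Conditions

Let $n\ge5$ and assume (S1), (S2) and (D). Large inputs move the state quickly along the orbits of $g$. The position on such an orbit can therefore serve as the input of a reduced system of dimension $n-1$. This is the idea of adding an integrator [6]. Here $g$ has a saddle point, so its orbits have no global cross section. The real eigenvalue in (S1) will provide a substitute.

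**Step 1. Generic assumptions.** Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $N$, and put $\mu_i=\operatorname{Re}\lambda_i$ and $\lambda_0=0$. Almost every $N$ has the following property.

- **(G1)** All $\mu_1,\dots,\mu_n$ are nonzero. The differences $\lambda_j-\lambda_i$ with $0\le i,j\le n$ and $i\ne j$ are pairwise distinct. Two eigenvalues have the same real part only if they are conjugate, and the same imaginary part only if both are real.

Changing the sign of the input if necessary, we assume that the rightmost eigenvalues form a nonreal pair $\lambda_2,\lambda_3$. Let $\lambda_1$ be real and not extreme. In the variable $z=x+N^{-1}b$ the system reads

$$\dot z=Az+c+uNz,\qquad c=-AN^{-1}b,$$

and the point to be stabilized is $z_e=N^{-1}b$.

Choose coordinates in which $N$ has real block diagonal form with $N+N^T=2\operatorname{diag}(\mu_i)$. Let $H^+$ and $H^-$ be the unstable and stable subspaces of $N$. Let $\Pi$ be the $(z_2,z_3)$-plane and $Z=\{z_2=z_3=0\}$. The subspaces $H^+$, $H^-$ and $Z$ are invariant under $N$ and have codimension at least two. Put

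$$J=\{u\in\mathbb R:\det(A+uN)\ne0\},\qquad z(u)=-(A+uN)^{-1}c\quad(u\in J).$$

We make three further assumptions.

- **(G2)** $A$ is invertible and $(A,b)$ is controllable. In a complex eigenbasis of $N$, no entry of $A$ or $c$ vanishes.
- **(G3)** For $u\in J$ we have $z(u)\notin H^+\cup H^-\cup Z$. For real $u\notin J$, the range of $A+uN$ does not contain $c$, and its kernel meets $H^+\cup H^-$ only in $0$.
- **(G4)** No orbit of $g$ meets the curve $z(u)$ twice or is tangent to it.

For fixed $N$ these hold for almost all $(A,c)$, and hence for almost all $(A,b)$. This is clear for (G2). Each failure of (G3) or (G4) places $(A,c)$ in a smooth family of affine subspaces with fewer parameters than their codimension, as the table shows. The union of such a family is a null set. The last line uses $z'(u)=-(A+uN)^{-1}Nz(u)$.

| Failure | Parameters | Number | Codimension |
|---|---|---|---|
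| $z=z(u)$ lies in $H^\pm$ or $Z$ | $z,u$ | $\le n-1$ | $n$ |
| $p(A+uN)=0$ and $pc=0$ | $\mathbb Rp,u$ | $n$ | $n+1$ |
| $(A+uN)v=0$ with $v\in H^\pm$ | $\mathbb Rv,u$ | $\le n-2$ | $n$ |
| $z=z(u)$ and $e^{sN}z=z(\tilde u)$, $s\ne0$ | $z,s,u,\tilde u$ | $n+3$ | $2n$ |
| $z=z(u)$ and $(A+uN)Nz=\kappa Nz$ | $z,u,\kappa$ | $n+2$ | $2n$ |

Finally, we choose the sign of the coordinate $z_1$ so that $c_1>0$.

**Step 2. A cross section through the saddle point.** Put $Q=|z|^2$ and

$$V(z)=Q^m-z_1,\qquad \Sigma=\{L_gV=0\},\qquad \Sigma^*=\Sigma\setminus\{0\}.$$

We have $L_gz_1=\lambda_1z_1$, $L_gQ=2\sum\mu_iz_i^2$ and $L_g^2Q=4\sum\mu_i^2z_i^2$. Fix an integer $m$ with $16(m-1)\min\mu_i^2>\lambda_1^2$. Then, for $z\ne0$,

$$L_g^2V-\lambda_1L_gV=mQ^{m-2}\big[(m-1)(L_gQ)^2-\lambda_1Q\,L_gQ+Q\,L_g^2Q\big]>0. \tag{6}$$

Thus $e^{-\lambda_1s}L_gV(e^{sN}z)$ has a positive derivative with respect to $s$. Each nonconstant orbit of $g$ meets $\Sigma$ at most once, and does so transversally. Also $d(L_gV)=-\lambda_1dz_1$ at $0$. Hence $\Sigma$ is a closed, smooth, orientable hypersurface. At the saddle point we have

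$$L_fV(0)=-c_1<0. \tag{7}$$

The map $(q,s)\mapsto e^{sN}q$ is a diffeomorphism of $\Sigma^*\times\mathbb R$ onto an open set $\mathcal O$. In these coordinates $g=\partial_s$. By (6), $\partial_sV$ is the product of $s$ and a smooth positive function. An orbit outside $H^+\cup H^-$ tends to infinity in both directions. So $V$ has a minimum on it, and the orbit lies in $\mathcal O$.

Put $\Sigma_Z=\Sigma\cap Z$ and $\Sigma_H=\Sigma\cap(H^+\cup H^-)$. By transversality, $\Sigma_Z$ is a submanifold of $\Sigma$ of codimension two, and $\Sigma_H\setminus\{0\}$ is a union of submanifolds of codimension at least two. The orbit of a point of $\Sigma_H\setminus\{0\}$ tends to $0$ in one direction, so $V<0$ at that point. In particular $\Sigma_H$ is compact.

The homeomorphism $y=Q^{m-1}z$ preserves $Z$ and maps $\Sigma$ onto the hyperboloid

$$\Big(y_1-\frac1{4m}\Big)^2+\sum_{i\ge2}\frac{\mu_i}{\lambda_1}\,y_i^2=\frac1{16m^2}.$$

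By (S1), the number $l$ of positive coefficients satisfies $2\le l\le n-2$. Shrink the coordinates with negative coefficients to zero, and rescale the others about the center. This deformation preserves $\Sigma_Z$. It retracts $\Sigma$ onto a sphere of dimension $l-1$, and $\Sigma_Z$ onto this sphere or an equatorial subsphere. Therefore $\Sigma$ is connected, and for every coefficient group

$$H^j(\Sigma,\Sigma_Z)=0\qquad\text{for }j\ge n-2. \tag{8}$$

**Step 3. The reduced system.** On $\mathcal O$ the system takes the form

$$\dot q=F(q,s),\qquad \dot s=h(q,s)+u. \tag{9}$$

We identify a covector of $\Sigma^*$ at $q$ with the row vector $p$ which extends it and satisfies $pNq=0$. Use a complex eigenbasis for the moment, and put $q_0=1$ and $a_{i0}=c_i$. Then

$$pF(q,s)=pe^{-sN}(Ae^{sN}q+c)=\sum_{i=1}^n\sum_{j=0}^np_ia_{ij}q_j\,e^{(\lambda_j-\lambda_i)s}.$$

By (G1), no term with $i\ne j$ can be cancelled. For $p\ne0$, the terms with $j=0$ show that this analytic function is not identically zero. Hence (4) holds.

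If $p|_\Pi\ne0$, the terms which dominate as $s\to-\infty$ have $i\in\{2,3\}$ and $\operatorname{Re}\lambda_j\le0$. If $p\neq 0$, $p|_\Pi=0$ and $q\notin Z$, the terms which dominate as $s\to+\infty$ have $j\in\{2,3\}$ and $i\notin\{2,3\}$. In both cases all dominant exponents are nonreal by (G1). Up to a positive factor, $pF$ is then a nonzero trigonometric sum of mean zero plus a term which tends to zero. Since such a sum is almost periodic, we conclude that for $p\neq0$

$$pF(q,\cdot)\ \text{ takes both signs, unless } q\in\Sigma_Z \text{ and } p|_\Pi=0. \tag{10}$$

By (G3) we may write $z(u)=e^{\sigma(u)N}\gamma(u)$ with $\gamma(u)\in\Sigma\setminus(\Sigma_Z\cup\Sigma_H)$. The zeros of $F$ are exactly the points $(\gamma(u),\sigma(u))$, $u\in J$. By (G4), $\gamma$ is an injective immersion. We examine its ends.

Let $u$ tend to a root of $\det(A+uN)$. By (G3), $z(u)$ tends to infinity, and its limit directions lie outside $H^+\cup H^-$. Both components $z^\pm(u)\in H^\pm$ therefore tend to infinity. Since $|e^{sN}z|\ge\min(|z^+|,|z^-|)$, so does $\gamma(u)$.

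Let $u\to\pm\infty$. Then $z(u)=-N^{-1}c/u+O(u^{-2})$. Since $V(\gamma(u))\le V(z(u))\to0$, the point $\gamma(u)$ stays bounded. Let $q$ be its limit along a sequence, so that $V(q)\le0$. If $\sigma$ is bounded along a subsequence, then $q=0$. Otherwise $|\sigma|\to\infty$. Since $\lambda_1$ is not extreme and no eigencoordinate of $N^{-1}c$ vanishes, we then have $\gamma_1/|\gamma|\to0$. Hence $q_1=0$, and $V(q)\le0$ gives $q=0$ again. Thus $\gamma(u)\to0$.

It follows that $\Gamma=\gamma(J)$ is an embedded curve which is closed as a subset of $\Sigma^*$. Moreover $L_gV(z(u))=c_1/u+O(u^{-2})$, so

$$\operatorname{sgn}\sigma(u)=\operatorname{sgn}u\qquad\text{for large }|u|. \tag{11}$$

**Step 4. A reduced control law with a single equilibrium.** Put $q_e=\gamma(0)$. By (G2) and the Hautus test, the linearization of $\dot q=F(q,s)$ at $(q_e,\sigma(0))$ is controllable. Choose $\alpha_0$ near $q_e$, with $\alpha_0(q_e)=\sigma(0)$, such that $X_0(q)=F(q,\alpha_0(q))$ has a Hurwitz linearization.

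For small $u$ put $\delta(u)=\sigma(u)-\alpha_0(\gamma(u))$. To find the sign of $\delta'(0)$, let $r=s-\alpha_0(q)$ and $k=-r-L_fr$. This local control law gives $\dot r=-r$, so $A+bk'$ is Hurwitz, where $k'=dk(z_e)$. At $z(u)$ we have $f=-ug$, and hence $k(z(u))=u-\delta(u)$. With $z'(0)=-A^{-1}b$ we obtain

$$\delta'(0)=1+k'A^{-1}b=\frac{\det(-A-bk')}{\det(-A)}.$$

This has the sign of $\det(-A)$.

We extend $\delta$ from a neighborhood of $0$ to a smooth function on $J$ which vanishes only at $0$ and equals $\sigma$ for large $|u|$. Condition (D) makes this possible. If $\det(-A)>0$, then by (11) we can give $\delta$ the sign of $u$ everywhere. Otherwise $0$ lies in a bounded component of $J$, so the requirements at $0$, $+\infty$ and $-\infty$ concern three different components.

Now extend $\alpha_0$ smoothly to $\Sigma$, with $\alpha_0(\gamma(u))=\sigma(u)-\delta(u)$ and with $\alpha_0=0$ near $0$. Then $X_0$ has no zero on

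$$\Omega=\Sigma\setminus\{0,q_e\}.$$

Define $I(q)$ and $C(q)$ as in Section 3. Outside $\Gamma$ we have $I(q)=\mathbb R$, and (10) gives

$$C(q)=T_q\Sigma\qquad\text{for }q\notin\Sigma_Z\cup\Gamma. \tag{12}$$

By (4), each $C(q)$ has a nonempty interior $C^\circ(q)$, which is dense in $C(q)$. The union of these interiors is open in $T\Omega$, because an interior vector is already interior to the cone of finitely many vectors $F(q,s_i)$. Smooth fields with values in $C^\circ$ can therefore be built by partitions of unity and put in general position.

**Step 5. A candidate function.** We construct a smooth proper function $W$ on $\Sigma$, bounded below, with the following properties.

- **(W1)** $W=V$ near $0$, and $W<0$ on $\Sigma_H\setminus\{0\}$.
- **(W2)** $W$ has a nondegenerate minimum at $q_e$, near which $dW(X_0)\le-\kappa|q-q_e|^2$ for some $\kappa>0$.
- **(W3)** At each $q\in\Omega$, the covector $dW$ is negative on some vector of $C(q)$.

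*First we treat $\Sigma_Z$.* The function $V$ has a single critical point in $\mathbb R^n$, a nondegenerate minimum with negative value. Since $g$ is transversal to $\Sigma^*$ and $L_gV=0$ there, this is also the only critical point of $V|_{\Sigma^*}$.

Put $W_1=V+\eta z_2$ on $\Sigma$. Here $\eta\ge0$ is smooth, vanishes near $0$, and is positive wherever $L_fV\ge0$; this is possible by (7). Take $\eta$ so small in the Whitney $C^2$ topology that $W_1$ is proper, is bounded below, satisfies (W1), and has a single critical point $q_*$ in $\Sigma^*$, again a nondegenerate minimum with negative value.

At $q\in\Sigma_Z\setminus\{0\}$, the row vector representing $dW_1$ is $dV+\eta\,dz_2$. Its restriction to $\Pi$ is $\eta\,dz_2$. If $\eta(q)>0$, then (W3) follows from (10). If $\eta(q)=0$, it follows from $dW_1(F(q,0))=L_fV(q)<0$. In particular $q_*\notin\Sigma_Z$.

*Next we move the minimum.* A diffeomorphism with compact support in $\{W_1<0\}\setminus\Sigma_Z$ moves $q_*$ off $\Sigma_H$. The open set $\Sigma\setminus(\Sigma_Z\cup\Sigma_H)$ is connected, because the removed set has codimension at least two. A second diffeomorphism, with compact support in this open set, moves the minimum to $q_e$ and turns its Hessian into a Lyapunov matrix for the linearization of $X_0$. The transformed function $W_2$ satisfies (W1) and (W2), equals $W_1$ near $\Sigma_Z$, and has no critical point in $\Omega$.

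*Finally we treat $\Gamma$.* In punctured neighborhoods of $0$ and $q_e$ we have $dW_2(X_0)<0$, by (7) and (W2). Choose a smooth field $Y$ along $\Gamma\setminus\{q_e\}$ with values in $C^\circ$ and with $dW_2(Y)<0$ near these two points. In general position $Y$ is nowhere tangent to $\Gamma$. Hence there is a smooth covector field $\nu$ along this curve which annihilates its tangent and satisfies $\nu(Y)<0$.

The covectors annihilating the tangent form a bundle of rank $n-2\ge3$ over a curve. A small perturbation therefore makes $\nu$ nowhere proportional to $dW_2$. Multiply $\nu$ by a smooth nonnegative function which vanishes near $0$ and $q_e$ and is large enough where $dW_2(Y)\ge0$. Then, along $\Gamma\setminus\{q_e\}$,

$$(dW_2+\nu)(Y)<0,\qquad dW_2+t\nu\ne0\quad(0\le t\le1).$$

Let $\phi$ be a smooth function which vanishes on $\Gamma$ and near $0$ and $q_e$, with $d\phi=\nu$ along the curve. We apply Moser's deformation argument to $W^t=W_2+t\phi$. The field $-\phi\,\nabla W^t/|\nabla W^t|^2$ is defined near the curve and vanishes on it. Cut it off so that it is bounded, unchanged near the curve, and zero near $\Sigma_Z\cup\Sigma_H$. Its time-one map $\Phi$ is a diffeomorphism of $\Sigma$ which fixes $\Gamma$ pointwise. Near $\Gamma$ the value of $W^t$ is constant along the flow, so $(W_2+\phi)\circ\Phi=W_2$ there.

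Put $W=W_2\circ\Phi^{-1}$. Properties (W1) and (W2) are preserved, and (W3) holds on $\Sigma_Z\cup\Gamma$. Elsewhere (W3) follows from (12), since $W$ has no critical point in $\Omega$.

**Step 6. The homotopy.** By (W3) there is a smooth field $Y$ on $\Omega$ with values in $C^\circ$ and $dW(Y)<0$. Being parallel to $X_0$ is a condition of codimension $n-2$, while $\Sigma_Z$ and $\Gamma$ have dimension at most $n-3$. We may thus assume that $Y$ is nowhere parallel to $X_0$ on these sets.

Choose small closed balls $D_0$ and $D_e$ about $0$ and $q_e$, with boundaries transversal to $\Sigma_Z$ and $\Gamma$, on which $dW(X_0)<0$ except at the centers. Put $Y_1=(1-\chi)X_0+\chi Y$. Here $\chi:\Omega\to[0,1]$ is smooth, vanishes on the balls, and equals $1$ wherever $dW(X_0)\ge0$. Then $dW(Y_1)<0$ on $\Omega$. Consider the closed set

$$\Delta=\Sigma_Z\cup\Gamma\cup D_0\cup D_e.$$

Over $\Delta\cap\Omega$, the linear homotopy from $X_0$ to $Y_1$ stays in $C$ and has no zeros. It is constant on the balls.

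By (12), any extension of this homotopy without zeros satisfies (5). The set $\Delta$ is a subcomplex of a triangulation of the orientable manifold $\Sigma$. By obstruction theory for the bundle of directions [20], an extension from $X_0$ to $Y_1$ exists if

$$H^j\big(\Sigma,\Delta;\pi_j(\mathbb S^{n-2})\big)=0\qquad\text{for }j=n-2,\ n-1.$$

Up to homotopy, $\Delta$ is obtained from $\Sigma_Z$ by adding cells of dimension at most one. Since $j-1\ge n-3\ge2$, we have $H^{j-1}(\Delta,\Sigma_Z)=0$. The exact sequence

$$H^{j-1}(\Delta,\Sigma_Z)\to H^j(\Sigma,\Delta)\to H^j(\Sigma,\Sigma_Z)$$

and (8) show that the obstruction groups vanish.

Proposition 2 now gives smooth functions $\alpha$ and $\tilde W$ on $\Sigma$, equal to $\alpha_0$ and $W$ near $0$ and $q_e$, with

$$d\tilde W\big(F(q,\alpha(q))\big)<0\qquad\text{on }\Omega. \tag{13}$$

The function $\tilde W$ is proper and bounded below. Since $\Sigma_H$ is compact, it still satisfies (W1) if $\varepsilon$ is small.

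**Step 7. Return to the bilinear system.** We look for a function $U$ on $\mathcal O$ with

$$U(q,\alpha(q))=\tilde W(q),\qquad \partial_sU=(s-\alpha(q))\,a(q,s),\quad a>0\text{ smooth}. \tag{14}$$

For $q$ near $0$, the function $V$ itself satisfies (14).

For any $q\in\Sigma^*$, the limits of $V(q,s)$ as $s\to\pm\infty$ are $+\infty$, except that one of them is $0$ when $q\in\Sigma_H$. By (W1) both limits exceed $\tilde W(q)$. On a small neighborhood $B$ of $q$ we therefore have $|\alpha|<R$ and $V(\cdot,\pm R)>\tilde W$ for some constant $R$, with a uniform margin.

Take a smooth cutoff $\chi(s)$ which is $0$ for $|s|\le R$ and $1$ for $|s|\ge R+1$. Define $U_B$ by (14) with

$$a=\chi\,\frac{\partial_sV}{s-\alpha}+\varepsilon'(1-\chi).$$

For small $\varepsilon'>0$ we get $U_B<V$ at $s=\pm(R+1)$. Add to $a$ positive multiples, depending smoothly on $q$, of two bump functions supported in $R<\pm s<R+1$, so that equality holds at these two values. Then $U_B=V$ for $|s|\ge R+1$.

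Conditions (14) are preserved by convex combinations with coefficients depending only on $q$. A locally finite partition of unity on $\Sigma$, with $V$ used near $0$, thus gives a solution $U$ on $\mathcal O$. The difference $U-V$ is a sum of functions with compact support in $\mathcal O$. The sum is locally finite in $\mathbb R^n$, because $V(q,s)\ge V(q,0)$ and $V$ is proper. Hence $U$ extends smoothly to $\mathbb R^n$, with $U=V$ near every point outside $\mathcal O$. It is proper and bounded below, since $U(q,s)\ge\tilde W(q)$ and $U-V$ is bounded over bounded sets of points $q$.

The zeros of $L_gU$ are the saddle point $z=0$ and the points $(q,\alpha(q))$. By (7) and (13), $L_fU<0$ at all of them except $z_e$. In particular $z_e$ is the only critical point of $U$, and hence its unique minimum. After subtracting $U(z_e)$ we have a CLF.

It remains to give a control law which is smooth at $z_e$ as well. Near this point put $r=s-\alpha(q)$ and $\zeta=|q-q_e|$. By (14), (W2) and $f(z_e)=0$, the Hessian of $U$ is positive definite and

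$$L_gU=ar,\qquad L_fU\le-\kappa\zeta^2+O\big(|r|(\zeta+|r|)\big).$$

For all large $\rho$, the function $L_fU-\rho(L_gU)^2$ is therefore bounded above by a negative definite quadratic form near $z_e$. By (2), it is also negative on any given compact set not containing $z_e$ once $\rho$ is large. Hence there is a smooth, positive, increasing function $\rho$ such that

$$u=-\rho(U(x))\,(Nx+b)^T\nabla U(x) \tag{15}$$

gives $\dot U<0$ for all $x\neq0$, with exponential decay near the origin. This is Gutman's law [9] with $U$ in place of the quadratic function and with a gain depending on $U$.

Conversely, a continuous closed loop with a globally asymptotically stable origin has a smooth proper Lyapunov function [16], which is a CLF. Together with Proposition 1, this completes the proof of the main result.

**Theorem 1.** *Let $n\ge5$, and let $N$ satisfy (S1) and (S2). Assume (G1)–(G4), which exclude a set of triples $(A,N,b)$ of Lebesgue measure zero. Then the following are equivalent.*

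1. *Condition (D) holds.*
2. *System (1) has a CLF.*
3. *A continuous static state feedback makes the origin globally asymptotically stable.*
4. *A smooth control law of the form (15) makes the origin globally asymptotically and locally exponentially stable.*

## 5 Random Systems

Let all entries of $A$, $N$ and $b$ be independent standard Gaussian variables. Each of the following known statements holds with probability tending to one as $n\to\infty$.

- At least two eigenvalues of $N$ lie on each side of the imaginary axis. This follows from the circular law [3].
- $N$ has a real eigenvalue. This is trivial for odd $n$ and is proved in [14] for even $n$.
- The rightmost eigenvalues of $N$ are not real. The largest real part of a nonreal eigenvalue exceeds $\sqrt n$ by an amount of order $\sqrt{\log n}$, whereas the excess of the largest real eigenvalue is bounded in probability [4, (60) and (62)]; see also [17].

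The last statement also applies to $-N$. Hence (S1) and (S2) hold with probability tending to one.

For (D), put $\xi(\theta)=\operatorname{sgn}\det(A\cos\theta+N\sin\theta)$. The matrices belonging to $\theta$ and $\theta'$ are standard Gaussian, with entrywise correlation $\cos(\theta-\theta')$. The function $\operatorname{sgn}\det$ is odd in each row, so its Hermite expansion contains only terms of degree at least $n$. It follows that

$$|\mathbb E\,\xi(\theta)\xi(\theta')|\le|\cos(\theta-\theta')|^n.$$

If $\det(A+uN)$ has no positive root, then $\xi$ is constant and equal to $\pm1$ on $(0,\pi/2)$. The probability of this event is at most

$$\mathbb E\Big(\frac2\pi\int_0^{\pi/2}\xi\,d\theta\Big)^2\le\frac2\pi\int_{-\pi/2}^{\pi/2}\cos^nt\,dt\le\sqrt{\frac8{\pi n}}.$$

The same bound holds for negative roots. Thus (D) also holds with probability tending to one.

For comparison, suppose that $x^TPx$ is a CLF. As in [22], put $A_p=A^TP+PA$ and $N_p=N^TP+PN$. Almost surely $b\ne0$ and $\operatorname{trace}N\ne0$, so $Pb\neq0$ and $N_p\ne0$. Almost every line through the origin then meets the quadric $x^TN_px+2b^TPx=0$ in a nonzero point. Condition (2) forces $A_p\le0$, so $A$ has no eigenvalue with positive real part. By the circular law the probability of this tends to zero. We have obtained the following.

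**Theorem 2.** *Let the entries of $A$, $N$ and $b$ be independent standard Gaussian variables. With probability tending to one as $n\to\infty$, system (1) has a smooth CLF and is globally asymptotically and locally exponentially stabilized by a smooth control law (15), but has no quadratic CLF.*

## 6 Flow Diagram

For $n\ge5$ and outside the null set of Theorem 1, the results give the following test. It needs only the eigenvalues of $N$ and one polynomial.

```
det(-A) > 0 ? --no--> det(A+uN) has real roots --no--> no CLF
      |               of both signs ?
     yes                    |
      |                    yes
      +<--------------------+
      |
(S1) and (S2) ? --no--> not decided here
      |
     yes
      |
a CLF exists, and (15) stabilizes globally
```

Assumption (S2) cannot be dropped. Let $N$ satisfy (G1), and let both extreme eigenvalues be real. Relabel them as $\lambda_1>\lambda_n$, and write $\mu_i=\theta_i\lambda_1+(1-\theta_i)\lambda_n$ for the others. In eigencoordinates, the set

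$$\mathcal C=\{z\in\mathbb R^n:\ z_1,z_n\ge0,\ \ |z_i|\le z_1^{\theta_i}z_n^{1-\theta_i}\ \text{for }1<i<n\}$$

is a closed convex cone which is invariant under $e^{sN}$ for all real $s$. Let $v$ be an interior point, and let $w^Tz=z_1+z_n$.

For all $(A,z_e)$ near $(vw^T,-v)$ we have $A\mathcal C\subset\mathcal C$, $c=-Az_e\in\mathcal C$ and $z_e\notin\mathcal C$. No input can then steer the state out of $\mathcal C$, so $z_e$ cannot be globally stabilized. Since $vw^T$ is singular, a nonempty open set of these systems has $\det(-A)>0$ and thus satisfies (D).

## 7 Example

Let $n=5$ and

$$N_0=\operatorname{diag}\left(1,\ \begin{pmatrix}2&-1\\1&2\end{pmatrix},\ -1,\ -2\right).$$

The eigenvalues are $1$, $2\pm i$, $-1$ and $-2$, so (S1) and (S2) hold for all $N$ near $N_0$. We apply the flow diagram to two drift matrices.

1. For $A_0=I$ we have $\det(-A_0)=-1$ and
$$\det(A_0+uN_0)=(1+u)(1-u)(1-2u)\big((1+2u)^2+u^2\big).$$
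There are simple roots of both signs. Hence almost every system with $(A,N)$ near $(A_0,N_0)$ is globally stabilized by a smooth control law. All five modes of $A$ are unstable, and there is no quadratic CLF. A null set has to be excluded, since $(I,b)$ is not a stabilizable pair.

2. For $A_0=\operatorname{diag}(1,-1,-1,-1,-1)$ we again have $\det(-A_0)=-1$, but
$$\det(A_0+uN_0)=(1+u)^2(1+2u)\big((2u-1)^2+u^2\big)$$
has no nonnegative root. Since $N_0$ is invertible, this persists under small perturbations. By Proposition 1, no system with $(A,N)$ near $(A_0,N_0)$ and $b\ne0$ has a CLF, although only one mode is unstable.

## 8 Conclusions

The quadratic designs in [9, 22] and the damping design in [12] do not reach typical single-input systems with an unstable linear part. For $n\ge5$ and under (S1) and (S2), we have shown that almost all such systems are governed by one determinant condition, which is necessary and sufficient for smooth global stabilization. In the Gaussian model, the assumptions and the condition hold with probability tending to one as the dimension grows. The stabilization statement of Theorem 2 carries over to systems with several inputs, since one of them suffices.

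The proof establishes existence. It gives no closed formula for the CLF and no bound on the input. We claim no rate of convergence in Theorem 2, and in moderate dimensions the extreme eigenvalues are still often real [17]. The cases $n\le4$ and the matrices which violate (S1) or (S2) are not classified here. Section 6 shows that a criterion for two real extreme eigenvalues must involve more than (D).
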